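# Impossible Tuning with the Center Chosen in Hindsight: A Stronger Expert Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Luo and Wei (2021) showed that regret $\tilde O\big(\sqrt{(\ln d)\sum_t\ell_{t,i}^2}\big)$ is attainable against all $d$ experts at once. We strengthen this to
$$\tilde O\Big(\sqrt{(\ln d)\min_{\theta\in[0,1]}\textstyle\sum_t\big(\ell_{t,i}-\theta\langle w_t,\ell_t\rangle\big)^2}\Big),$$
where $w_t$ is the learner's decision and $\theta$ is chosen in hindsight for each expert. The case $\theta=0$ is their bound and $\theta=1$ is the excess-loss bound. They left open whether one algorithm can attain both. Our result also allows a prior and a hindsight choice among several prediction sequences. We prove that the range of $\theta$ cannot extend past $1$, and that a logarithmic dependence on the horizon is necessary. We also confirm their conjecture that impossible tuning cannot hold with high probability when the learner must sample an expert. Finally, we extend their best-of-three-worlds guarantee for Online Linear Optimization to all four of their bounds.

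## 1 Introduction

The expert problem (Freund and Schapire, 1997) is a game of $T$ rounds. In round $t$, a learner picks a distribution $w_t\in\Delta_d$, sees a loss vector $\ell_t\in[-1,1]^d$, and pays $\langle w_t,\ell_t\rangle$. Its regret against $u\in\Delta_d$ is $\mathrm{Reg}(u)=\sum_t\langle w_t-u,\ell_t\rangle$. Second-order bounds replace the $T$ in the minimax rate $\sqrt{T\ln d}$ by a sum of squares. The two standard comparator-dependent choices are the endpoints of the family
$$V_i(\theta)=\sum_{t=1}^T\big(\ell_{t,i}-\theta\langle w_t,\ell_t\rangle\big)^2,\qquad\theta\in[0,1].\tag{1}$$

Prod (Cesa-Bianchi et al., 2007) has a bound in terms of $V_i(0)$ if its learning rate is tuned for expert $i$. Obtaining this bound for all experts together was known as "impossible tuning". The MsMwC algorithm of Chen et al. (2021) achieved it, with $\mathrm{Reg}(e_i)=O\big(\ln(dT)+\sqrt{V_i(0)\ln(dT)}\big)$. Bounds in terms of $V_i(1)$ are due to Gaillard et al. (2014) and Koolen and van Erven (2015).

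Neither endpoint dominates the other. The first gives logarithmic regret against an expert with zero losses, whatever the other experts do. The second gives fast rates on stochastic data (Koolen et al., 2016). MsMwC can be configured for either, but the choice must be made in advance. Chen et al. (2021, Section 5) ask whether $\min\{V_i(0),V_i(1)\}$ is attainable.

Later work has developed second-order bounds for multiple scales (Pérez-Ortiz and Koolen, 2022) and for heavy tails (Moulin et al., 2025; Shibukawa and Ito, 2026). There are also quantile bounds with one variance shared by all experts (Freund et al., 2026; Luo, 2026). To our knowledge, none of this work answers the question.

Our main contribution is an efficient algorithm that attains the whole family (1):
$$\forall i\in[d],\qquad \mathrm{Reg}(e_i)=O\Big(\ln(dT)+\sqrt{\ln(dT)\min_{\theta\in[0,1]}V_i(\theta)}\Big).\tag{2}$$
This answers the question positively. It also goes further, since an interior $V_i(\theta)$ can vanish while both endpoints are linear in $T$. The full statement (Theorem 2) replaces $\ln d$ by a KL divergence and lets each expert use the best of $N$ prediction sequences. At $\theta=0$, it retains the horizon-free bound of Chen et al. (2021, Section 3.1).

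Our second contribution is a set of lower bounds (Section 3). We determine exactly which bounded sets of coefficients $\theta$ can be served together, and we show that the $\ln T$ in (2) is necessary. We also settle the other open question of Chen et al., on high-probability bounds. Section 4 applies the algorithm to Online Linear Optimization (OLO).

**Table 1.** Summary of results.

| | Chen et al. (2021) | This paper |
|---|---|---|
| Coefficient $\theta$ | fixed in advance | best in $[0,1]$ for each expert (Theorem 2) |
| Several predictions | only if fully known before the round | each combined with any $\theta\in[0,1]$ (Theorem 2) |
| Compatible sets of $\theta$ | open for $\{0,1\}$ | characterized (Theorem 3) |
| High probability | conjectured impossible | proved impossible (Theorem 5) |
| OLO | three bounds at once | all four at once (Corollary 7) |

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th basis vector, and $\mathrm{KL}(u,\pi)=\sum_iu_i\ln(u_i/\pi_i)$. The symbol $\tilde O$ hides logarithmic factors in $T$ and additive logarithmic terms. We assume $T\ge3$ and set
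$$L=\lceil\sqrt T\rceil,\qquad \Theta_L=\{0,\tfrac1L,\dots,\tfrac{L-1}L\},\qquad J=\lceil\log_2(2\sqrt T)\rceil.$$

## 2 An Algorithmic Framework

We work on a compact convex set $\mathcal K\subset\mathbb R^d$ and combine a finite set $\mathcal E$ of *components*. Component $k$ has a learning rate $\eta_k>0$, a coefficient $\theta_k\in[0,1)$, and a mass $\alpha_k>0$, where $\sum_k\alpha_k\le1$. Put $\lambda_k=1-\theta_k$.

Before round $t$, component $k$ supplies a decision $w_t^k\in\mathcal K$ and a prediction $m_t^k\in\mathbb R^d$. After playing, the learner receives $\ell_t$ and a scalar *anchor* $c_t$, which may depend on $\ell_t$ and $w_t$. The bound (2) uses $c_t=0$.

> **Algorithm 1: Anchored Multiplicative Weights**
>
> **Initialize:** $G_{0,k}=0$ for all $k\in\mathcal E$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $w_t^k$ and $m_t^k$ for all $k$.
> 2. For $w\in\mathcal K$, define
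> $$q_{t,k}(w)=\alpha_k\eta_k\exp\Big(\eta_k\big(G_{t-1,k}+\langle\theta_kw-w_t^k,m_t^k\rangle-\lambda_ky_t(w)\big)\Big),$$
> where the scalar $y_t(w)$ is chosen so that $\sum_k\lambda_kq_{t,k}(w)=1$.
> 3. Play a fixed point $w_t$ of the map $F_t(w)=\sum_kq_{t,k}(w)w_t^k\big/\sum_kq_{t,k}(w)$.
> 4. Receive $\ell_t$ and $c_t$, and set $\xi_{t,k}=\langle w_t^k-\theta_kw_t,\ell_t-m_t^k\rangle-\lambda_kc_t$.
> 5. Update $G_{t,k}=G_{t-1,k}+\langle w_t-w_t^k,\ell_t\rangle-\eta_k\xi_{t,k}^2$.

As a function of $y$, the sum in Step 2 decreases from $\infty$ to $0$ with negative derivative. Hence $y_t(w)$ is unique and smooth in $w$, and Brouwer's theorem provides the fixed point. If all predictions are zero, $F_t$ is constant and the round requires only one line search.

The new ingredient is that the weights are normalized twice. Step 2 uses an additive offset $y$, which acts on component $k$ with strength $1-\theta_k$. Step 3 then divides by the total weight. In the analysis, the first normalization cancels the learner's loss relative to the anchor, and the second cancels its regret to the components. This lets different values of $\theta_k$ coexist.

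**Lemma 1.** *Suppose that $\eta_k\lambda_k\le\frac12$ and $\eta_k|\xi_{t,k}|\le\frac12$ for all $t$ and $k$. Then Algorithm 1 ensures*
$$\sum_{k\in\mathcal E}\alpha_k\eta_k\lambda_k\exp\Big(\eta_k\sum_{t=1}^T\langle w_t-w_t^k,\ell_t\rangle-\eta_k^2\sum_{t=1}^T\xi_{t,k}^2\Big)\le1.\tag{3}$$
*This remains true for inexact fixed points, provided that the errors $\varepsilon_t=\sum_kq_{t,k}(w_t)\langle w_t-w_t^k,\ell_t\rangle$ satisfy $\sum_t\varepsilon_t\le1$.*

At an exact fixed point, $\varepsilon_t=0$. The proof is in Appendix B.

### 2.1 Choosing the center in hindsight

Let $\mathcal K=\Delta_d$, and let $\pi\in\Delta_d$ be a prior with full support. Suppose that predictions $m_t^{(1)},\dots,m_t^{(N)}$ arrive before round $t$. Generalizing (1), define
$$x_{t,i}(\theta,n)=\ell_{t,i}-m_{t,i}^{(n)}-\theta\langle w_t,\ell_t-m_t^{(n)}\rangle-(1-\theta)c_t,\qquad V_i(\theta,n)=\sum_{t=1}^Tx_{t,i}(\theta,n)^2.$$

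We use one component for each $k=(i,j,\theta)\in[d]\times[J]\times\Theta_L$, with
$$w_t^k=e_i,\quad\theta_k=\theta,\quad\eta_k=2^{-j-1},\quad\alpha_k=\pi_i2^{-j}\nu_\theta,\quad\text{where }\nu_\theta=\tfrac1{2L}+\tfrac12\mathbb 1\{\theta=0\}.\tag{4}$$
Following the idea of Rakhlin and Sridharan (2013), each component learns its prediction by exponential weights:
$$m_t^k=\sum_{n=1}^Np_{t,n}^k\,m_t^{(n)},\qquad p_{t,n}^k\propto\exp\Big(-\frac18\sum_{s<t}x_{s,i}(\theta,n)^2\Big).\tag{5}$$

**Theorem 2.** *Suppose that $\|\ell_t-m_t^{(n)}\|_\infty\le1$ and $|c_t|\le1$ for all $t$ and $n$. Then Algorithm 1 with (4) and (5) ensures, for all $u\in\Delta_d$,*
$$\mathrm{Reg}(u)\le8\Gamma+3\sqrt{\Gamma W}$$
*for both of the following choices of $W$ and $\Gamma$:*

*(a) $\displaystyle W=2\sum_iu_i\min_{\theta\in[0,1],\,n\in[N]}V_i(\theta,n)+8\ln N+8$ and $\Gamma=\mathrm{KL}(u,\pi)+2\ln(16T)$;*

*(b) $\displaystyle W=\sum_iu_i\min_{n\in[N]}V_i(0,n)+8\ln N$ and $\Gamma=\mathrm{KL}(u,\pi)+\ln(64+4W)$.*

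*Proof sketch.* Round the best coefficient of each expert down to $\Theta_L$, which changes each residual by at most $2/L$. The factor $\lambda_k$ in (3) is then at least $1/L$, so it costs only a logarithm. Keep one component per expert in (3), change measure from $\pi$ to $u$, and optimize the learning rate. Appendix B gives the full proof.

With $N=1$ and $c_t=0$, part (b) is the KL bound of Chen et al. (2021, Section 3.1), which contains their impossible tuning theorem. Part (a) has the following further consequences.

**Implication 1: the open problem.** Taking $N=1$, zero predictions, $c_t=0$ and uniform $\pi$ gives (2), and hence the requested bound with $\min\{V_i(0),V_i(1)\}$. The quantity in (2) can be much smaller than this minimum. For example, if $w_t=(\frac12,\frac12)$ and $\ell_t=\pm(\frac13,1)$ in every round, then $V_1(0)=V_1(1)=T/9$, while $V_1(\frac12)=0$.

**Implication 2: several optimistic bounds at once.** Rescale the losses to $[-\frac12,\frac12]$ and let $c_t=0$. Use three predictions: zero, the running mean, and $\ell_{t-1}$. At $\theta=0$, this gives the squared-loss, variance and path-length bounds of Chen et al. At $\theta=1$, the same run gives the bounds of Gaillard et al. (2014) and Wei et al. (2016), up to the dependence on $\ln T$.

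**Implication 3: constant regret to a baseline.** Take $N=1$, zero predictions, $c_t=\ell_{t,1}$ and $\pi_1=\frac12$. Part (b) gives $\mathrm{Reg}(e_1)=O(1)$, as for $(\mathcal A,\mathcal B)$-Prod (Sani et al., 2014). Part (a) gives the excess-loss bound against every other expert.

Two arbitrary anchors cannot be served together. Indeed, let $\ell_{t,2}=0$ and let the $\ell_{t,1}$ be independent fair signs. The anchors $0$ and $\ell_{t,1}$ would make both regrets logarithmic, but the larger regret has expectation $\Omega(\sqrt T)$.

**Computation.** If also $\|\ell_t\|_\infty\le1$, then $F_t$ is a contraction, and $O(\ln T)$ iterations preserve Theorem 2 with the same constants (Lemma 9). One iteration takes $\tilde O(dN\sqrt T)$ arithmetic operations and one line search. If only the endpoints $\theta\in\{0,1\}$ are wanted, the grid points $0$ and $1-1/L$ suffice and the factor $\sqrt T$ disappears.

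**Relation to earlier algorithms.** When every $\theta_k$ is zero, $y$ is the Lagrange multiplier for the weighted entropy of Bubeck et al. (2017), and Algorithm 1 is essentially MsMwC with fixed rates. When $\theta_k=1$, the offset drops out of the weights, which take the form used by Squint (Koolen and van Erven, 2015). Handling predictions through a fixed point is due to Wei et al. (2016).

The linear term in our potential plays the role of the fixed-weight baseline of Even-Dar et al. (2008) and Sani et al. (2014). Their idea also gives a shorter route to the two endpoints alone: add MsMwC to ML-Prod (Gaillard et al., 2014) as an extra expert with rate $1/T$ and prior mass $1-1/T$. That argument does not cover interior values of $\theta$.

## 3 Impossibility Results for the Expert Problem

In this section, losses lie in $[-1,1]$, and $V_i(\theta)$ is defined by (1) for every real $\theta$. In Sections 3.1 and 3.2, as above, $w_t$ is a deterministic function of the past. All theorems are proved in Appendix C.

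### 3.1 Which coefficients can be combined

Call a nonempty bounded set $\Theta\subset\mathbb R$ *attainable* if, for all $d$ and $T$, some algorithm always ensures
$$\forall i\in[d],\ \forall\theta\in\Theta,\qquad\mathrm{Reg}(e_i)\le\mathrm{polylog}(dT)\big(1+\sqrt{V_i(\theta)}\big).$$
The constants may depend on $\Theta$. The results of Chen et al. show that every singleton is attainable.

**Theorem 3.** *The set $\Theta$ is attainable if and only if $\Theta\subset(-\infty,1]$ or $\Theta\subset[1,\infty)$. More precisely, fix $\theta_1<1<\theta_2$. For every algorithm, there is a two-expert loss sequence with $V_1(\theta_1)\le1$, $V_2(\theta_2)\le1$, and $\max_i\mathrm{Reg}(e_i)=\Omega(T^{1/4})$.*

In particular, no single coefficient above $1$ can be added to the minimum in (2).

### 3.2 The horizon must appear

Each endpoint alone admits a bound that does not depend on $T$. The two cannot both be horizon-free.

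**Theorem 4.** *Let $T$ be sufficiently large. Suppose that a two-expert algorithm ensures $\mathrm{Reg}(e_1)\le T^{1/4}$ whenever all losses of expert 1 are zero. Then for every $v\in(0,\sqrt T]$, there is a loss sequence with*
$$V_2(1)\le v\qquad\text{and}\qquad\mathrm{Reg}(e_2)\ge\tfrac1{16}\sqrt{v\ln T}.$$

Thus the factor $\sqrt{\ln T}$ in (2) is optimal, even when the sum of squares is constant. The trade-offs of Even-Dar et al. (2008) and Koolen (2013) exhibit such a factor in the worst-case regret $\sqrt{T\ln T}$. They do not exclude a bound of the form $\sqrt{V\ln V}$, whereas Theorem 4 does.

**The minimum cannot be taken in each round.** Suppose that (2) held with $\sum_t\min\{\ell_{t,i}^2,\langle w_t-e_i,\ell_t\rangle^2\}$ in place of $\min_\theta V_i(\theta)$. Given a two-expert problem, create experts $(s,i)\in[T]\times[2]$, where $(s,i)$ is active from round $s$ on. Play the distribution $p_t\in\Delta_2$ obtained by normalizing the weights of the active experts, choosing arbitrarily if these are all zero. Give an active expert $(s,i)$ the loss $\ell_{t,i}$, and give each inactive expert the loss $\langle p_t,\ell_t\rangle$.

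The learner's loss is then $\langle p_t,\ell_t\rangle$, so inactive rounds contribute neither regret nor squares. Padding with zero losses now gives regret $\tilde O\big(1+\sqrt{\sum_{t\in\mathcal I}\ell_{t,i}^2}\big)$ against both experts on every interval $\mathcal I$. This is impossible by Chen et al. (2021, Appendix C.4).

### 3.3 Impossible tuning with high probability

Now suppose that the learner must draw one expert $i_t$ before seeing $\ell_t$. Its *realized regret* against expert $i$ is $\sum_t(\ell_{t,i_t}-\ell_{t,i})$.

**Theorem 5.** *Let $A,B\ge0$, and consider a randomized two-expert algorithm. Suppose that on every fixed sequence with $\ell_{t,1}=0$ and $\ell_{t,2}\in\{-1,0,1\}$, with probability at least $1-\frac1{8T}$, its realized regret is at most $A$ against expert 1 and at most $B$ against expert 2. Then*
$$B\ge\frac T{4(A+1)}-4\sqrt T-(A+1).$$

A bound $\mathrm{polylog}(T/\delta)\big(1+\sqrt{V_i(0)}\big)$ holding with probability $1-\delta$ would give $A=\tilde O(1)$ and $B=\tilde O(\sqrt T)$. Theorem 5 rules this out, even against an oblivious adversary. This proves the conjecture of Chen et al. (2021, Section 5).

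## 4 Applications to Online Linear Optimization

Let $\mathcal K$ be compact and convex, with $0\in\mathcal K$ and $\|w\|_2\le D$ on $\mathcal K$ for some $D\ge1$. There is one prediction sequence, which satisfies $\|\ell_t-m_t\|_2\le1$. Let $r$ be the rank of $\sum_t(\ell_t-m_t)(\ell_t-m_t)^\top$.

Chen et al. (2021, Section 4) prove four bounds in this setting, based on Online Newton Step, Gradient Descent, AdaGrad, and MetaGrad (van Erven and Koolen, 2016). Their master combines the first three, but the fourth needs a different centering. Algorithm 1 removes this restriction.

**Theorem 6.** *Let $b_t\in\mathcal K$ be the decisions of any online algorithm, and let $\Gamma=(r+1)\ln(DT)$. An instance of Algorithm 1 ensures $\sum_t\langle w_t-b_t,\ell_t\rangle\le3$ and, for all $u\in\mathcal K$,*
$$\mathrm{Reg}(u)=O\Bigg(D\Gamma+\sqrt{\Gamma\min_{\theta\in[0,1]}\sum_{t=1}^T\big\langle u-\theta w_t-(1-\theta)b_t,\ \ell_t-m_t\big\rangle^2}\Bigg).$$

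The proof is in Appendix D. Taking $b_t$ from the best-of-three-worlds algorithm of Chen et al. and setting $\theta=1$ gives the following.

**Corollary 7 (Best-of-four-worlds).** *One algorithm satisfies the Online Newton Step, Gradient Descent and AdaGrad bounds of Chen et al. up to an additive $3$, together with the optimistic MetaGrad bound*
$$\mathrm{Reg}(u)=O\Big(D\Gamma+\sqrt{\Gamma\textstyle\sum_t\langle u-w_t,\ell_t-m_t\rangle^2}\Big).$$

## 5 Discussions and Open Problems

Two questions remain. First, covering all of $[0,1]$ takes about $\sqrt T$ components per expert, and we do not know the least computation needed for (2). Second, we assumed a known common range for the prediction errors. Chen et al. also treat expert-dependent and unknown ranges for a fixed centering. It would be useful to obtain those refinements with $\theta$ chosen in hindsight.

## Appendix A. Useful Lemmas

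We use three standard facts.

- **(F1)** $e^{x-x^2}\le1+x$ for $x\ge-\frac12$ (Cesa-Bianchi et al., 2007).
- **(F2)** If $\sum_i\pi_ie^{f_i}\le1$, then $\sum_iu_if_i\le\mathrm{KL}(u,\pi)$ for all $u\in\Delta_d$. This follows from Jensen's inequality.
- **(F3)** $\ln(1+x)\le x-x^2/4$ for $x\in(-1,1]$. The right side minus the left side vanishes at $0$ and has derivative $\frac{x(1-x)}{2(1+x)}$.

The next lemma is the usual guarantee for an exp-concave loss.

**Lemma 8.** *Let $x_{t,n}\in[-2,2]$, and let $p_t\in\Delta_N$ satisfy $p_{t,n}\propto\exp(-\frac18\sum_{s<t}x_{s,n}^2)$. Then*
$$\sum_t\langle p_t,x_t\rangle^2\le\min_n\sum_tx_{t,n}^2+8\ln N.$$

*Proof.* Let $Z_t=\sum_n\exp(-\frac18\sum_{s\le t}x_{s,n}^2)$. The function $e^{-x^2/8}$ is concave on $[-2,2]$, so $Z_t/Z_{t-1}\le\exp(-\frac18\langle p_t,x_t\rangle^2)$. Multiply over $t$, use $Z_0=N$, and bound $Z_T$ below by its largest term. ∎

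## Appendix B. Omitted Details for Section 2

### B.1 Proof of Lemma 1

Define
$$\Phi_t(y)=y+\sum_k\alpha_k\exp\big(\eta_k(G_{t,k}-\lambda_ky)\big),\qquad\Psi_t=\min_{y\in\mathbb R}\Phi_t(y).$$
The minimum exists because every $\lambda_k$ is positive. Also $\Psi_0\le\Phi_0(0)\le1$.

**One round.** We show that $\Psi_t\le\Psi_{t-1}+\varepsilon_t$. Write $\bar y=y_t(w_t)$, $q_k=q_{t,k}(w_t)$, and
$$r_k=\langle w_t-w_t^k,\ell_t\rangle,\qquad h_k=\langle\theta_kw_t-w_t^k,m_t^k\rangle,\qquad z=\langle w_t,\ell_t\rangle-c_t.$$
The definitions give
$$r_k-\lambda_kz-h_k=-\xi_{t,k},\qquad\sum_k\lambda_kq_k=1,\qquad\sum_kq_kr_k=\varepsilon_t.\tag{6}$$
Put $C=\bar y+\sum_kq_k/\eta_k-\sum_kq_kh_k$. By (6) and (F1),
$$\begin{aligned}
\Psi_t\le\Phi_t(\bar y+z)&=\bar y+z+\sum_k\frac{q_k}{\eta_k}\exp\big(-\eta_k\xi_{t,k}-\eta_k^2\xi_{t,k}^2\big)\\
&\le\bar y+z+\sum_k\frac{q_k}{\eta_k}+\sum_kq_k(r_k-\lambda_kz-h_k)=C+\varepsilon_t.
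\end{aligned}$$
On the other hand, for every $y$, the inequality $e^x\ge1+x$ gives
$$\begin{aligned}
\Phi_{t-1}(y)&=y+\sum_k\frac{q_k}{\eta_k}\exp\big(-\eta_kh_k-\eta_k\lambda_k(y-\bar y)\big)\\
&\ge y+\sum_k\frac{q_k}{\eta_k}-\sum_kq_kh_k-(y-\bar y)=C.
\end{aligned}$$
Hence $C\le\Psi_{t-1}$, which proves the claim.

**Removing the offset.** Summing over rounds gives $\Psi_T\le2$. Let $y^\star$ minimize $\Phi_T$, and put $s=2-y^\star$. Then
$$s\ge\sum_k\alpha_k\,e^{\eta_kG_{T,k}}\,e^{-2\eta_k\lambda_k}\,e^{\eta_k\lambda_ks},$$
so in particular $s>0$. Using $e^{-2\eta_k\lambda_k}\ge1/e$ and $e^x\ge ex$, we obtain
$$s\ge s\sum_k\alpha_k\eta_k\lambda_ke^{\eta_kG_{T,k}}.$$
Dividing by $s$ gives (3). ∎

### B.2 Proof of Theorem 2

For $\theta\in[0,1]$, we have $|x_{t,i}(\theta,n)|\le1+\theta+(1-\theta)=2$. For $k=(i,j,\theta)$, the choice (5) gives $\xi_{t,k}=\sum_np_{t,n}^kx_{t,i}(\theta,n)$. Thus $|\xi_{t,k}|\le2$, and Lemma 1 applies because $\eta_k\le\frac14$.

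The sum $\widehat V_i(\theta)=\sum_t\xi_{t,k}^2$ does not depend on $j$ and is at most $4T$. By Lemma 8,
$$\widehat V_i(\theta)\le\min_nV_i(\theta,n)+8\ln N.\tag{7}$$

**Choosing the coefficients.** Fix $u$. We select $\vartheta_i\in\Theta_L$ for each expert $i$.

For (a), let $(\theta_i^\star,n_i^\star)$ minimize $V_i(\theta,n)$, and let $\vartheta_i$ be the largest grid point not exceeding $\theta_i^\star$. Each residual changes by at most $2/L$, so
$$V_i(\vartheta_i,n_i^\star)\le2V_i(\theta_i^\star,n_i^\star)+8T/L^2\le2V_i(\theta_i^\star,n_i^\star)+8.$$
For (b), let $\vartheta_i=0$. In both cases, (7) gives
$$\sum_iu_i\widehat V_i(\vartheta_i)\le W':=\min\{W,4T\}.$$

**Changing measure.** Let $\eta=2^{-j-1}$ for some $j\in[J]$, and keep only the components $(i,j,\vartheta_i)$ in (3). For these components, $\alpha_k\eta_k\lambda_k=2\pi_i\eta^2\nu_{\vartheta_i}(1-\vartheta_i)$. By (F2),
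$$\mathrm{Reg}(u)\le\eta W'+\frac1\eta\Big(\mathrm{KL}(u,\pi)+\sum_iu_i\ln\frac1{2\eta^2\nu_{\vartheta_i}(1-\vartheta_i)}\Big).\tag{8}$$

**Choosing the rate.** Let $\eta^\star=\min\{\frac14,\sqrt{\Gamma/W'}\}$, with $\eta^\star=\frac14$ if $W'=0$. Since $\Gamma\ge1$ and $W'\le4T$, we have $\eta^\star\ge\frac1{4\sqrt T}\ge2^{-J-1}$. Hence some grid rate $\eta$ lies in $(\eta^\star/2,\eta^\star]$. It satisfies
$$\eta W'\le\sqrt{\Gamma W},\qquad\frac1\eta\le8+2\sqrt{W/\Gamma},\qquad\frac1{\eta^2}\le\max\{64,4W'\}\le\min\{64T,\ 64+4W\}.$$

In case (a), $2\nu_{\vartheta_i}(1-\vartheta_i)\ge1/L^2\ge\frac1{4T}$, so each logarithm in (8) is at most $\ln(256T^2)$. In case (b), $2\nu_0\ge1$, so each is at most $\ln(64+4W)$. In both cases the expression in parentheses in (8) is at most $\Gamma$. Therefore
$$\mathrm{Reg}(u)\le\eta W'+\Gamma/\eta\le8\Gamma+3\sqrt{\Gamma W}.\qquad∎$$

### B.3 Computing the fixed point

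**Lemma 9.** *In the setting of Theorem 2, suppose also that $\|\ell_t\|_\infty\le1$. Then $F_t$ is $\frac12$-Lipschitz in $\|\cdot\|_1$. Theorem 2 remains valid if $w_t$ is obtained by $\lceil\log_2(2LT)\rceil$ iterations of $F_t$ from any point of $\Delta_d$.*

*Proof.* The assumptions imply $\|m_t^k\|_\infty\le2$. Move $w$ in a direction $v$, and denote derivatives by dots. Put
$$a_k=\theta_k\langle v,m_t^k\rangle,\qquad\beta_k=a_k-\lambda_k\dot y.$$
Then $|a_k|\le2\|v\|_1$ and $\dot q_k=\eta_kq_k\beta_k$.

Differentiating $\sum_k\lambda_kq_k=1$ gives $\sum_k\eta_kq_k\lambda_k\beta_k=0$. Hence $\sum_k\eta_kq_k\beta_k^2=\sum_k\eta_kq_k\beta_ka_k$, and Cauchy–Schwarz yields
$$\sum_k\eta_kq_k\beta_k^2\le\sum_k\eta_kq_ka_k^2.$$
Let $\rho=q/\|q\|_1$, so that $\dot\rho_k=\rho_k\big(\eta_k\beta_k-\sum_l\rho_l\eta_l\beta_l\big)$. Since $\eta_k\le\frac14$,
$$\|\dot F_t\|_1\le\|\dot\rho\|_1\le\Big(\sum_k\rho_k\eta_k^2\beta_k^2\Big)^{1/2}\le\Big(\frac14\sum_k\rho_k\eta_ka_k^2\Big)^{1/2}\le\frac12\|v\|_1.$$

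After the stated number of iterations, $\|w_t-F_t(w_t)\|_1\le\frac1{LT}$. Also $\|q\|_1\le L$, because $\lambda_k\ge1/L$. Thus $\varepsilon_t=\|q\|_1\langle w_t-F_t(w_t),\ell_t\rangle\le1/T$, as Lemma 1 requires. ∎

## Appendix C. Omitted Details for Section 3

In each construction, the adversary may stop the game by setting all remaining losses to zero. This leaves every regret and every $V_i(\theta)$ unchanged.

### C.1 Proof of Theorem 3

**Sufficiency.** Under the stated condition, $\Theta$ lies in the segment between $1$ and some $\theta_0\in\mathbb R$. Divide the losses by $\max\{1,|\theta_0|\}$, and apply Theorem 2(a) with zero predictions, uniform prior, and $c_t=\theta_0\langle w_t,\ell_t\rangle$. The residuals are $\ell_{t,i}-(\theta+(1-\theta)\theta_0)\langle w_t,\ell_t\rangle$. As $\theta$ ranges over $[0,1]$, the coefficient covers the whole segment.

**Necessity.** Fix $\theta_1<1<\theta_2$, and set
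$$M=\max\{|\theta_1|,\theta_2\},\quad\delta=\min\{1-\theta_1,\ \theta_2-1,\ \tfrac14\},\quad\gamma=T^{-1/2},\quad H=T^{1/4},\quad a=\frac\gamma{4H}.$$
The adversary plays $\ell_t=\frac{x_t}M(\theta_1,\theta_2)$ for some $x_t\in[-1,1]$. Define
$$\kappa_t=w_{t,1}\theta_1+w_{t,2}\theta_2-1,\qquad X_t=\sum_{s\le t}x_s,\qquad S_t=\sum_{s\le t}\kappa_sx_s.$$
Since $\langle w_t,\ell_t\rangle=(1+\kappa_t)x_t/M$, we have
$$\ell_{t,i}-\theta_i\langle w_t,\ell_t\rangle=-\frac{\theta_i\kappa_tx_t}M,\qquad M\cdot\mathrm{Reg}(e_i)=S_T+(1-\theta_i)X_T.$$
In particular,
$$M\max_i\mathrm{Reg}(e_i)\ge S_T+\delta|X_T|.\tag{9}$$

Choose $|x_t|=\min\{1,\gamma/|\kappa_t|\}$, with $|x_t|=1$ if $\kappa_t=0$. Give $x_t$ the sign of $\kappa_t+2aX_{t-1}$, breaking ties arbitrarily. Stop after the first round $\tau$ with $|X_\tau|>H$, and put $\tau=T$ if there is none. Since $|\kappa_tx_t|\le\gamma$, we have $V_i(\theta_i)\le T\gamma^2=1$ for both experts.

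In a round $t\le\tau$, the quantity $S_t+aX_t^2$ increases by
$$|\kappa_t+2aX_{t-1}|\,|x_t|+ax_t^2.$$
If $|\kappa_t|\le\gamma$, the second term equals $a$. Otherwise $2a|X_{t-1}|\le\gamma/2<|\kappa_t|/2$, so the first term is at least $\gamma/2\ge a$. As $|X_\tau|\le H+1\le2H$, it follows that
$$S_\tau\ge\tau a-4aH^2\ge\tau a-1.$$
Either $|X_\tau|>H$, or $\tau=T$ and $\tau a=H/4$. In both cases, the right side of (9) is at least $\delta T^{1/4}-1$. ∎

### C.2 Proof of Theorem 4

Set $a=\sqrt{v/(4\ln T)}\le T^{1/4}$ and $b=8T^{1/4}$. The adversary plays $\ell_t=(0,-g_t)$ with $g_t\in[-1,1]$. Write
$$p_t=w_{t,1},\qquad Y_t=b+\sum_{s\le t}g_s,\qquad Q_t=\sum_{s\le t}Y_{s-1}^{-2},\qquad R_t=\sum_{s\le t}p_sg_s.$$
After round $t$, the regret against expert 2 is $R_t$, and the regret against expert 1 is $R_t-(Y_t-b)$.

Let $\zeta_t=a/Y_{t-1}$. Choose $|g_t|=\min\{1,2\zeta_t/p_t\}$, with $|g_t|=1$ if $p_t=0$. Give $g_t$ the sign of $p_t-\zeta_t$, breaking ties arbitrarily. Then $p_t|g_t|\le2\zeta_t$, so stopping after round $t$ gives
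$$V_2(1)=\sum_{s\le t}p_s^2g_s^2\le4a^2Q_t.\tag{10}$$

**A lower bound on the regret.** Suppose that $Y_{t-1}\ge b/2$. By (F3),
$$p_tg_t-a\ln\frac{Y_t}{Y_{t-1}}\ge|p_t-\zeta_t|\,|g_t|+\frac{ag_t^2}{4Y_{t-1}^2}\ge\frac a{4Y_{t-1}^2}.$$
For the last step, note that $|g_t|=1$ if $p_t\le2\zeta_t$. Otherwise $|p_t-\zeta_t||g_t|\ge\zeta_t=a/Y_{t-1}$. Thus, as long as $Y_0,\dots,Y_{t-1}\ge b/2$,
$$R_t\ge aU_t,\qquad\text{where }U_t=\ln(Y_t/b)+Q_t/4.\tag{11}$$

**The process stays above $b/2$.** Suppose that $t$ is the first round with $Y_t<b/2$. Then $Y_t\ge b/2-1\ge b/e$, so (11) gives $R_t\ge-a$. Stopping here makes the regret against expert 1 exceed $b/2-a\ge3T^{1/4}$, contrary to the assumption. Hence $Y_t\ge b/2$ and (11) holds for all $t\le T$.

**Stopping.** Let $\Lambda=\frac18\ln T$. If $U_t<\Lambda$ for all $t\le T$, then $Y_t\le8T^{3/8}$ throughout, so $Q_T\ge T^{1/4}/64$. This gives $U_T\ge T^{1/4}/256-\ln2>\Lambda$ for large $T$, a contradiction.

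Stop after the first round $t$ with $U_t\ge\Lambda$. Since $U_{t-1}<\Lambda$ and $Y_{t-1}\ge b/2$,
$$Q_t\le Q_{t-1}+1\le4\Lambda+4\ln2+1\le\ln T$$
for large $T$. Now (10) gives $V_2(1)\le v$, and (11) gives $\mathrm{Reg}(e_2)\ge a\Lambda=\frac1{16}\sqrt{v\ln T}$. ∎

### C.3 Proof of Theorem 5

We use a gambler's ruin argument. Let $H=\lfloor A\rfloor+1$ and $\mu=\frac1{4H}$. Set $\ell_{t,1}=0$, and draw the losses $\ell_{t,2}\in\{-1,1\}$ independently with mean $-\mu$. Let $Z_t=\sum_{s\le t}\ell_{s,i_s}$.

Applying the assumption to the first $t$ losses followed by zeros gives $\Pr(Z_t\ge H)\le\frac1{8T}$. By a union bound, $Z$ reaches $H$ with probability at most $\frac18$.

Let $\beta=\frac{1+\mu}{1-\mu}$. Then $\mathbb E[\beta^{\ell_{t,2}}]=1$, and $i_t$ is chosen before $\ell_t$ is revealed, so $\beta^{Z_t}$ is a martingale. Stop it when $|Z_t|=H$ or $t=T$. Let $P$ be the probability that it stops with $Z_t=-H$. Optional stopping gives $1\le P\beta^{-H}+(1-P)\beta^H$. Since $\beta^H\le\exp\big(\frac{2\mu H}{1-\mu}\big)\le e^{2/3}<2$, we obtain
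$$1-P\ge\frac1{1+\beta^H}\ge\frac13.$$

Thus, with probability at least $\frac13-\frac18$, the process reaches neither $H$ nor $-H$, and so $Z_T>-H$. By Chebyshev's inequality, $-\sum_t\ell_{t,2}\ge\mu T-4\sqrt T$ except with probability $\frac1{16}$. Therefore, with probability at least
$$\tfrac13-\tfrac18-\tfrac1{16}=\tfrac7{48}>\tfrac1{8T},$$
the realized regret against expert 2 is at least $\frac T{4H}-4\sqrt T-H$. So $B$ is at least this value, and $H\le A+1$ finishes the proof. ∎

## Appendix D. Omitted Details for Section 4

We use the guarantee of the optimistic MetaGrad base algorithm of Chen et al. They state it for $64\eta D\le1$, and we need it only on a smaller range.

**Lemma 10 (Chen et al., 2021, Appendix D.4).** *In the setting of Section 4, let $0<\eta\le\frac1{128D}$. There is an algorithm that in round $t$ receives $m_t$, outputs $x_t\in\mathcal K$, and then receives $\ell_t$ and an arbitrary point $\bar w_t\in\mathcal K$. For all $u\in\mathcal K$, it satisfies*
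$$\sum_t\langle x_t-u,\ell_t\rangle\le O\Big(\|u\|_2+\frac{r\ln T}\eta+\eta\sum_t\langle u-\bar w_t,\ell_t-m_t\rangle^2\Big)-10\eta\sum_t\langle x_t-\bar w_t,\ell_t-m_t\rangle^2.$$

**Proof of Theorem 6.** Run Algorithm 1 with $m_t^k=m_t$ for all $k$, the anchor $c_t=\langle b_t,\ell_t-m_t\rangle$, and the following components.

- A baseline component plays $b_t$, with $\theta_k=0$ and $\eta_k=\alpha_k=\frac12$.
- For each $k=(j,\theta)\in[J]\times\Theta_L$, a component has $\theta_k=\theta$, $\eta_k=\frac{2^{-j}}{64D}$ and $\alpha_k=\frac{2^{-j}}{2L}$. It runs the algorithm of Lemma 10 with rate $\eta_k$ and $\bar w_t=\theta w_t+(1-\theta)b_t$.

The masses sum to at most $1$. The map $F_t$ depends on $w$ only through $\langle w,m_t\rangle$, so its fixed point is found by a one-dimensional search.

For the baseline, $\xi_{t,k}=0$. For the other components, $\xi_{t,k}=\langle w_t^k-\bar w_t,\ell_t-m_t\rangle$, so $|\xi_{t,k}|\le2D$. Lemma 1 therefore applies. Its baseline term gives
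$$\sum_t\langle w_t-b_t,\ell_t\rangle\le2\ln4<3.$$

For $k=(j,\theta)$, we have $1/(\alpha_k\eta_k\lambda_k)=O(DT^2)$, so (3) gives
$$\sum_t\langle w_t-w_t^k,\ell_t\rangle\le\eta_k\sum_t\xi_{t,k}^2+O\Big(\frac{\ln(DT)}{\eta_k}\Big).$$
Add the bound of Lemma 10. As in Chen et al., its negative term absorbs $\eta_k\sum_t\xi_{t,k}^2$. This leaves
$$\mathrm{Reg}(u)\le O\Big(D+\frac\Gamma{\eta_k}+\eta_kV(\theta)\Big),\qquad V(\theta)=\sum_t\big\langle u-\theta w_t-(1-\theta)b_t,\ell_t-m_t\big\rangle^2.$$

Round a minimizer $\theta^\star\in[0,1]$ of $V$ down to $\theta\in\Theta_L$. Each inner product changes by at most $2D/L$, so $V(\theta)\le2V(\theta^\star)+8D^2$.

Finally, $V(\theta)\le4D^2T$ and $\Gamma\ge1$, so the value $\min\{\frac1{128D},\sqrt{\Gamma/V(\theta)}\}$ is at least $\frac{2^{-J}}{64D}$. Some grid rate is therefore within a factor $2$ of it. That rate gives $\mathrm{Reg}(u)=O\big(D\Gamma+\sqrt{\Gamma V(\theta^\star)}\big)$. ∎
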